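# On the size of asynchronous iteration methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheap asynchronous methods for $n$ equations $F(x)=0$ need some form of diagonal dominance. The asynchronous Newton-Schulz method does not, but it evaluates $n^2$ derivatives and carries $n^2$ additional unknowns. We show that an expense of this order cannot be avoided.

We consider all stationary, continuously differentiable iterations with $N$ variables which evaluate $Q$ linear functionals of $F$, chosen from the current values of the variables. For all bounded componentwise delays, the iteration has to converge locally and at least linearly to a fixed point which contains the root and depends continuously on the problem. If it does so for all symmetric Jacobians within a fixed distance $\varepsilon\in(0,1)$ of the identity, then $Q+N\ge(\frac12-o(1))\,n^2$. Newton's method attains this bound, whereas $Q=N=n$ suffices with synchronization. The jump from $n$ to $n^2$ takes place at $\varepsilon=n^{-1/2}$, up to a factor $\ln^2 n$.

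If $N$ is polynomial in $n$ and the contraction factor stays away from one, the bound holds for $Q$ alone. If instead every update is an arbitrary analytic function of the variables and of the data of one equation, and nonsymmetric Jacobians are admitted, then $N\ge(\frac18-o(1))\,n^2$.

**Key words:** Asynchronous iterations, Newton-Schulz method, positive definite systems, linear information, lower bounds.

**AMS(MOS) subject classification.** 65H10, 65F10, 65Y05, 65Y20.

## 1 Introduction

Asynchronous iterations go back to Chazan and Miranker [5] and Baudet [2]. In [18] Pott observed that they can solve a system $F(x)=0$ locally, whatever the structure of its Jacobian, if the inverse Jacobian is iterated together with $x$. We ask whether a smaller method could do the same.

We first fix the terms. For a matrix $T$, $|T|$ is the matrix of the absolute values of its entries, $\rho(T)$ its spectral radius and $\|T\|_2$ its spectral norm. Euclidean norms are denoted by $\|\cdot\|$, and $\mathbf 1=(1,\dots,1)^t$.

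**Definition 1.1** Let $G:U\subset\mathbb R^N\to\mathbb R^N$. Let $\mathcal S$ consist of $N$ sequences of integers $0\le s_m(j)\le j$, and let $\mathcal J$ be a sequence of sets $J_j\subset\{1,\dots,N\}$. The *asynchronous iteration* $(G,\mathcal S,\mathcal J,z(0))$ is

$$
z_l(j+1):=\begin{cases} z_l(j), & l\notin J_j,\\ G_l\big(z_1(s_1(j)),\dots,z_N(s_N(j))\big), & l\in J_j,\end{cases}\qquad j=0,1,\dots \tag{1}
$$

The pair $(\mathcal S,\mathcal J)$ is *regulated* if the delays $j-s_m(j)$ are bounded and there is a $t$ with $J_j\cup\dots\cup J_{j+t}=\{1,\dots,N\}$ for all $j$.

In the iterations *with memory* of [2] and [18], $G$ has several arguments, each with its own delays. Giving all arguments the same delays leads back to (1), so our lower bounds apply to these iterations too.

**Definition 1.2** A fixed point $\zeta$ of $G$ is *asynchronously attracting* if for every regulated pair there are $K>0$ and $\lambda\in(0,1)$ such that, for all $z(0)$ close enough to $\zeta$, the iteration is defined and

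$$
\|z(j)-\zeta\|\le K\lambda^j\,\|z(0)-\zeta\|\qquad\forall j\ge0. \tag{2}
$$

The following criterion is classical ([2], [5], [6], [3, §6.3]). We include the argument because we need it for exactly this definition.

**Theorem 1.3** *Let $G$ be continuously differentiable near its fixed point $\zeta$. Then $\zeta$ is asynchronously attracting if and only if $\rho(|G'(\zeta)|)<1$.*

**Proof:** Put $T=G'(\zeta)$ and $\rho=\rho(|T|)$. If $\rho<1$, then near $\zeta$ the map $G$ reduces a weighted maximum distance to $\zeta$ by a fixed factor, and Baudet's theorem [2] gives (2).

Conversely, differentiation with respect to $z(0)$ carries (2) over to the linear iteration with $T$. The synchronous case shows that $I-T$ is invertible. Assume $\rho\ge1$, and take $0\ne y\ge0$ with $|T|y=\rho y$. Start at $p=(I-T)^{-1}y$ and compute $p'=Tp$, so that $p-p'=y$.

In the next $2N$ steps update every component $l$ twice. The first time read $p_m$ if $T_{lm}\ge0$ and $p'_m$ otherwise. The second time make the opposite choices. The two resulting vectors differ by $|T|y=\rho y$. Repeat the procedure with them in place of $p,p'$. This iteration is regulated, and the differences $\rho^ky$ do not tend to zero, a contradiction. □

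## 2 Methods with auxiliary variables

For the Jacobi method applied to $Ax=b$, Theorem 1.3 says that $A$ must be an H-matrix, which positive definite matrices need not be. But the theorem concerns one given iteration, and one may try to escape it by adding variables. The convergence theorems for asynchronous message passing [13] and momentum methods [17] still assume diagonal dominance. The results for general positive definite matrices in [1] and [4] rest on a random order of updates and on a bound for the delays. The method of [18] does escape. Without memory it reads

$$
G(x,X)=\big(x-XF(x),\; X(2I-F'(x)X)\big). \tag{3}
$$

To compare (3) with all its competitors we use linear information in the sense of Traub and Woźniakowski [20].

**Definition 2.1** A *method with $N\ge n$ variables and $Q$ evaluations* assigns to $F$ the iteration function

$$
G_F(z)=\Psi\big(z,\Lambda_1(z)F,\dots,\Lambda_Q(z)F\big). \tag{4}
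$$

Here $\Psi$ is a $C^1$ map from an open subset of $\mathbb R^{N+Q}$ to $\mathbb R^N$. The $\Lambda_k(z)$ are real linear functionals, given for $z$ in an open set, such that $z\mapsto\Lambda_k(z)F$ is $C^1$ for every affine $F$.

Examples of functionals are components of $F$, partial derivatives, numbers $u^tF'(x)u'$ and integrals of $F$. The points and vectors in them may depend on $z$. Every evaluation is available to all components of $G_F$, and the arithmetic in $\Psi$ is free. The method (3) has $Q=N=n^2+n$.

**Definition 2.2** Let $\mathcal P$ be a set of regular affine maps $F(x)=Ax-b$. A method *solves $\mathcal P$ asynchronously* if there is a continuous map $\zeta:\mathcal P\to\mathbb R^N$ such that $\zeta(F)$ is an asynchronously attracting fixed point of $G_F$ whose first $n$ components are $A^{-1}b$.

A method for nonlinear equations has to solve affine ones in particular, so these suffice for lower bounds. For (3) we have $\zeta(F)=(A^{-1}b,A^{-1})$.

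If $G_F$ has only one fixed point, continuity follows from the implicit function theorem. In general it prevents the Jacobian from being encoded in the digits of the initial vector. Consider, for instance,

$$
(x,y)\mapsto\Big(x-X(y)F(x),\;y-\tfrac1{2\pi}\sin 2\pi y\Big),
$$

where $X$ is a smooth curve of matrices whose values at the integers are dense. For every regular $A$ this map has an asynchronously attracting fixed point, but a user has to know an approximate inverse of $A$ in order to start near it.

**Definition 2.3** Let $n\ge2$ and $0<\varepsilon<1$. Let $\Gamma$ be a graph on $\{1,\dots,n\}$ with $\nu\ge1$ edges and maximal degree $d$. Let $W_\Gamma$ be the $\nu$-dimensional space of symmetric matrices which vanish on the diagonal and outside the edges. Then

$$
\mathcal P(\Gamma,\varepsilon):=\{\,x\mapsto(I+\Delta)x-b \;\mid\; \Delta\in W_\Gamma,\ \|\Delta\|_2\le\varepsilon,\ \|b\|\le1\,\}.
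$$

The class $\mathcal P(\varepsilon)$ is defined in the same way with $\mathbb R^{n\times n}$ in place of $W_\Gamma$.

With synchronization these problems are very easy: Richardson's method $x\mapsto x-F(x)$ has $Q=N=n$ and reduces the error by the factor $\varepsilon$ in each step. Saari and Simon [19] showed that convergent price mechanisms cannot do with much less than the whole Jacobian. They admit general Jacobians, however, and Richardson's method shows that their obstruction is absent here. Ours is caused by the delays alone. We know of no earlier lower bound for the asynchronous methods of Definition 2.1.

## 3 Main results

Throughout, $C$ denotes absolute constants. We have not tried to make them small, and the results are meant for large $n$.

**Theorem 3.1** *Let a method with $N$ variables and $Q$ evaluations solve $\mathcal P(\Gamma,\varepsilon)$ asynchronously. Let $\omega<1$ be the maximum of $\rho(|G_F'(\zeta(F))|)$ over this class. Then*

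*(i)*
$$
Q+N\;\ge\;\nu-\frac{C\,n\sqrt d\,\ln^2n}{\varepsilon},
$$

*(ii)*
$$
Q\;\ge\;\nu-\frac{C\,n\sqrt d\,\ln^{5/2}N}{\varepsilon\,(1-\omega)^{3/2}}.
$$

*(iii) On the other hand, $\mathcal P(\Gamma,\varepsilon)$ can always be solved asynchronously with $N=n$, $Q=\nu+n$ and $\omega=0$. If $\varepsilon<d^{-1/2}$, it can be solved with $Q=N=n$.*

For the complete graph, the least possible value of $Q+N$ is therefore at most $2n$ if $\varepsilon\le n^{-1/2}$. It is $(\frac12+o(1))n^2$ as soon as $\varepsilon\sqrt n/\ln^2n\to\infty$. In particular, for fixed $\varepsilon$ and large $n$, no method of the form (4) succeeds with $o(n)$ stored vectors and $o(n)$ values of $F$ or Jacobian-vector products.

The idea of the proof is that a positive vector $v$ with $|G_F'|v<v$ certifies that $A$ is regular. If $Q+N$ is small, a topological argument shows that one such certificate has to serve a large set of matrices. But this set lies in a polytope with a short description inside the positive definite cone, and such polytopes are small.

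We measure size by the Gaussian width $w(Z):=\mathbb E\sup_{y\in Z}\langle g,y\rangle$, where $g$ is a standard Gaussian vector of a Euclidean space $L$ containing the bounded nonempty set $Z$. The width does not change if $Z$ is translated or $L$ is enlarged. From $\|g-y\|^2\ge\|g\|^2-2\langle g,y\rangle$ we get

$$
\mathbb E\operatorname{dist}(g,Z)^2\ge\dim L-2w(Z). \tag{5}
$$

We also use that the largest modulus of $k$ standard normal variables has expectation at most $\sqrt{2\ln 2k}$. On $W_\Gamma$ we take the inner product $\sum_{i<j}\Delta_{ij}\Delta'_{ij}$, and on $\mathbb R^{n\times n}$ the Frobenius product.

**Lemma 3.2** *Let $L$ be a subspace of $W_\Gamma$, or let $L=\mathbb R^{n\times n}$ and $d:=n$. Put*

$$
\mathcal B:=\{\Delta\in L\mid\|\Delta\|_2\le\varepsilon\},\qquad \sigma:=\frac{\varepsilon}{4\sqrt{d\ln n}} .
$$

*Then $\mathbb E\|g\|_2\le2\sqrt{d\ln n}$. If $1\le m\le\dim L$, every continuous map $\theta:\mathcal B\to\mathbb R^m$ has a nonempty fiber $\mathcal F$ with*

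$$
\mathbb E\operatorname{dist}(g,\mathcal F/\sigma)^2\le m+3n. \tag{6}
$$

**Proof:** Let $(B_k)$ be an orthonormal basis of $L$. The sums $\sum B_kB_k^t$ and $\sum B_k^tB_k$ do not depend on the basis, and they increase with $L$ in the semidefinite order. For $W_\Gamma$ they are the diagonal matrix of the degrees, and for $\mathbb R^{n\times n}$ they are $nI$. So their norms are at most $d$. The bound for Gaussian matrix series [21, Theorem 4.1.1] now gives

$$
\mathbb E\|g\|_2\le\sqrt{2d\ln 2n},\qquad \mathbb P(\|g\|_2\ge t)\le2n\,e^{-t^2/2d}.
$$

This proves the first assertion and shows that $\mathbb P(g\notin\mathcal B/\sigma)\le2n^{-7}$. Let $\pi$ be the nearest point projection onto the convex set $\mathcal B/\sigma$, which contains $0$. By the Cauchy-Schwarz inequality,

$$
\mathbb E\|g-\pi(g)\|^2\le(\mathbb E\|g\|^4)^{1/2}(2n^{-7})^{1/2}\le(n^2+1)(2n^{-7})^{1/2}\le1 .
$$

Gromov's Gaussian waist theorem ([8], see [11, Theorem 1.1]) states that every continuous map $L\to\mathbb R^m$ has a fiber $Z$ with

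$$
\mathbb P(\operatorname{dist}(g,Z)\le r)\ge\mathbb P(\|g'\|\le r)\qquad\forall r>0,
$$

where $g'$ is standard Gaussian in $\mathbb R^m$. In particular $\mathbb E\operatorname{dist}(g,Z)^2\le m$. Apply this to $y\mapsto\theta(\sigma\pi(y))$. Then $\mathcal F:=\sigma\pi(Z)$ is a fiber of $\theta$. Since $\pi$ does not increase distances,

$$
\operatorname{dist}(g,\mathcal F/\sigma)\le\|g-\pi(g)\|+\operatorname{dist}(g,Z).
$$

Hence the left side of (6) is at most $(1+\sqrt m)^2\le m+3n$. □

The second lemma is a variant of a result of Fawzi [7, Theorem 2]. We follow his argument, which builds on [23] and [12].

**Lemma 3.3** *Let $\mathcal K\subset W_\Gamma$ be a linear image of a nonempty polyhedron given by $R$ inequalities and any number of equations. If $I+\Delta$ is positive semidefinite for all $\Delta\in\mathcal K$, then*

$$
w(\mathcal K)\le2n\,\big(1+\ln(n(R+1))\big)^{3/2}.
$$

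**Proof:** Let $u$ be uniformly distributed on $\{-1,1\}^n$. For $\Delta\in\mathcal K$ the matrix $I+\Delta$ has trace $n$, so

$$
s_\Delta(u):=\tfrac1n\,u^t(I+\Delta)u=1+\tfrac2n\sum_{i<j}\Delta_{ij}u_iu_j
$$

lies in $[0,n]$. By Farkas' lemma, an affine function which is nonnegative on the polyhedron is there a nonnegative combination of the $R$ slacks and the constant $1$. Fixing a preimage of each $\Delta$, we obtain

$$
s_\Delta(u)=\sum_{r=0}^R a_r(\Delta)f_r(u),\qquad a_r\ge0,\quad f_r\ge0.
$$

Omit the $f_r$ which vanish identically, scale the others to mean $1$, and put $m_r:=\max f_r\ge1$. Then

$$
\sum_r a_r(\Delta)=1,\qquad a_r(\Delta)\,m_r\le n,\qquad \Delta_{ij}=\frac n2\sum_r a_r(\Delta)\,\varphi^r_{ij},
$$

where $\varphi^r_{ij}:=\mathbb E[f_r(u)u_iu_j]$ for $i<j$.

Let $h(u)=\sum_{i<j}\varphi^r_{ij}u_iu_j$. Bonami's inequality [16, Theorem 9.21] says that $\|h\|_{L^t}\le(t-1)\|h\|_{L^2}$ for polynomials of degree two and $t\ge2$. Together with Hölder's inequality it gives

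$$
\|\varphi^r\|^2=\mathbb E[f_rh]\le m_r^{1/t}(t-1)\|\varphi^r\|.
$$

The choice $t=2+\ln m_r$ yields $\|\varphi^r\|\le e(1+\ln m_r)$. By the concavity of the logarithm,

$$
\sum_r a_r(\Delta)\|\varphi^r\|\le e\big(1+\ln(n(R+1))\big).
$$

Thus, for a standard Gaussian vector $g=(g_{ij})_{i<j}$ and all $\Delta\in\mathcal K$,

$$
\langle g,\Delta\rangle\le\frac{en}2\big(1+\ln(n(R+1))\big)\max_{\varphi^r\ne0}\frac{|\langle g,\varphi^r\rangle|}{\|\varphi^r\|}.
$$

The maximum has expectation at most $\sqrt{2\ln(2R+2)}$, and $e/\sqrt2<2$. □

**Proof of Theorem 3.1:** We begin with a reduction which serves both (i) and (ii). Write $F_\Delta(x)=(I+\Delta)x$ and $z^0=\zeta(F_0)$. Let

$$
L:=\{\Delta\in W_\Gamma\mid\Lambda_k(z^0)F_\Delta=\Lambda_k(z^0)F_0,\ k=1,\dots,Q\}.
$$

This is a linear space of dimension $M\ge\nu-Q$, and we may assume $M\ge1$. Let $\mathcal B$ and $\sigma$ be as in Lemma 3.2.

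For every $\Delta\in L$, however large, the arguments of $\Psi$ at $z^0$ are the same as for $\Delta=0$. So $z^0$ is a fixed point of $G_{F_\Delta}$. By the chain rule,

$$
T(\Delta):=G'_{F_\Delta}(z^0)
$$

is an affine function of $\Delta\in L$, and the derivative $H$ of $G_F(z^0)$ with respect to $b$ at $F=F_\Delta$ does not depend on $\Delta$.

The set of all $\Delta\in\mathcal B$ with $\zeta(F_\Delta)=z^0$ is closed and contains $0$. At each of its points $I-T(\Delta)$ is invertible by Theorem 1.3, so nearby problems have only one fixed point near $z^0$. As $\zeta$ is continuous, the set is also open in $\mathcal B$, and hence equal to $\mathcal B$. Therefore

$$
\rho(|T(\Delta)|)\le\omega<1\qquad\forall\Delta\in\mathcal B. \tag{7}
$$

Let $P$ select the first $n$ components. For $\Delta\in\mathcal B$, implicit differentiation of the fixed point with respect to $b$ gives $P(I-T(\Delta))^{-1}H=(I+\Delta)^{-1}$, that is,

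$$
(I+\Delta)\,P\operatorname{adj}(I-T(\Delta))\,H=\det(I-T(\Delta))\,I. \tag{8}
$$

Both sides are polynomials in $\Delta$, so (8) holds on all of $L$. Thus $\rho(|T(\Delta)|)<1$ implies that $I+\Delta$ is regular, even outside $\mathcal B$, where nothing was assumed about the method. Since eigenvalues are continuous, we conclude:

> (∗) If $\mathcal K\subset L$ is convex, meets $\mathcal B$, and $\rho(|T(\Delta)|)<1$ on $\mathcal K$, then $I+\Delta$ is positive definite for all $\Delta\in\mathcal K$.

(i): If $N>M$ there is nothing to prove, so let $N\le M\le n^2$. By (7), the map

$$
v(\Delta):=(I-|T(\Delta)|)^{-1}\mathbf 1\ \ge\mathbf 1 \tag{9}
$$

is continuous from $\mathcal B$ to $\mathbb R^N$. Let $\mathcal F=v^{-1}(\bar v)$ be the fiber given by Lemma 3.2. It is contained in

$$
\mathcal K:=\{\Delta\in L\mid\ |T(\Delta)|\,\bar v\le\bar v-\mathbf 1\}.
$$

This set is the projection of the polyhedron of all pairs $(\Delta,Y)\in L\times\mathbb R^{N\times N}$ with

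$$
-Y\le T(\Delta)\le Y,\qquad Y\bar v\le\bar v-\mathbf 1,
$$

which has $2N^2+N$ inequalities. Since $\bar v$ is positive, $\rho(|T(\Delta)|)<1$ on $\mathcal K$. By (∗) and Lemma 3.3, $w(\mathcal F)\le w(\mathcal K)\le Cn\ln^{3/2}n$. Now (5) and (6) give

$$
\nu-Q\le M\le N+3n+\frac{2w(\mathcal F)}\sigma\le N+\frac{Cn\sqrt d\,\ln^2n}\varepsilon .
$$

(ii): This time we construct one weight vector by averaging. Write $T(\Delta)=T^0+\Phi(\Delta)$, where $\Phi_{lm}(\Delta)=\langle\phi_{lm},\Delta\rangle$ with $\phi_{lm}\in L$. Put $\tau=(1-\omega)/2$. We claim that

$$
B(\Delta):=|T^0|+\tau^{3/2}|\Phi(\Delta)|\quad\text{satisfies}\quad\rho(B(\Delta))<1\qquad\forall\Delta\in\mathcal B. \tag{10}
$$

Fix $\Delta\in\mathcal B$. Multiply the entries of $T^0+\lambda\Phi(\Delta)$ by complex constants of modulus one, chosen so that the resulting matrix $S(\lambda)$ is nonnegative at $\lambda=\mathrm i\tau$. For real $\lambda\in[-1,1]$ we have $|S(\lambda)|=|T(\lambda\Delta)|$, so $|\operatorname{tr}S(\lambda)^k|\le N\omega^k$ by (7). Bernstein's inequality for polynomials $p$ of degree at most $k$ states that

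$$
|p(\mathrm i\tau)|\le\big(\tau+\sqrt{1+\tau^2}\big)^k\max_{[-1,1]}|p|\le e^{k\tau}\max_{[-1,1]}|p| .
$$

Since $\rho(S)=\limsup_k|\operatorname{tr}S^k|^{1/k}$, it follows that $\rho(S(\mathrm i\tau))\le\omega e^\tau$. The entries of $S(\mathrm i\tau)$ are $((T^0_{lm})^2+\tau^2\Phi_{lm}(\Delta)^2)^{1/2}$, so the Cauchy-Schwarz inequality gives $B(\Delta)\le\sqrt{1+\tau}\,S(\mathrm i\tau)$. Hence $\rho(B(\Delta))\le\omega e^{3\tau/2}\le e^{-\tau/2}$, which proves (10).

Let $g$ be standard Gaussian in $L$, let $X:=\varepsilon g/\|g\|_2\in\mathcal B$, and put $v:=(I-B(X))^{-1}\mathbf 1$. The random vector $v$ is bounded, $v\ge\mathbf 1$, and

$$
\sum_m|T^0_{lm}|\frac{v_m}{v_l}+\tau^{3/2}\sum_m|\langle\phi_{lm},X\rangle|\frac{v_m}{v_l}<1\qquad\forall l. \tag{11}
$$

As in Kingman's convexity theorem [10], we pass to geometric means $\mathrm{gm}(Y):=\exp\mathbb E\ln Y$. They are multiplicative and satisfy $\mathrm{gm}(Y)\le\mathbb EY$. The modulus of a standard normal variable has geometric mean $0.529\ldots>\frac12$. So by Lemma 3.2,

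$$
\mathrm{gm}\,|\langle\phi_{lm},X\rangle|\ge\frac{\varepsilon\,\|\phi_{lm}\|}{2\,\mathbb E\|g\|_2}\ge\sigma\|\phi_{lm}\| .
$$

Take expectations in (11) and bound each term from below by its geometric mean. With $\bar v_l:=\mathrm{gm}(v_l)$ and $\delta:=\tau^{3/2}\sigma$ we get

$$
\sum_m\big(|T^0_{lm}|+\delta\|\phi_{lm}\|\big)\bar v_m<\bar v_l\qquad\forall l .
$$

Therefore $\rho(|T(\Delta)|)<1$ on

$$
\mathcal K:=\{\Delta\in L\mid\ |\langle\phi_{lm},\Delta\rangle|\le\delta\|\phi_{lm}\|\ \ \forall l,m\}.
$$

This polyhedron contains $0$ and has $2N^2$ inequalities. By (∗) and Lemma 3.3 it is bounded, and $w(\mathcal K)\le Cn\ln^{3/2}N$.

On the other hand, $\kappa(y):=\max_{\phi_{lm}\ne0}|\langle\phi_{lm},y\rangle|/\|\phi_{lm}\|$ is then a norm on $L$, and $\delta g/\kappa(g)\in\mathcal K$. By the Cauchy-Schwarz inequality,

$$
w(\mathcal K)\ge\delta\,\mathbb E\frac{\|g\|^2}{\kappa(g)}\ge\delta\,\frac{(\mathbb E\|g\|)^2}{\mathbb E\,\kappa(g)}\ge\frac{\delta M}{2\sqrt{2\ln 2N^2}} .
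$$

Hence $\nu-Q\le M\le Cn\,\delta^{-1}\ln^2N$. Since $n\le N$, this gives (ii).

(iii): On $\mathcal P(\Gamma,\varepsilon)$, Newton's method needs the $n$ components of $F$ and one partial derivative for each edge, and it has $G_F'=0$. Richardson's method has $G_F'=-\Delta$. Each row of $\Delta$ has at most $d$ nonzero entries and Euclidean norm at most $\varepsilon$, so $\rho(|\Delta|)\le\varepsilon\sqrt d$. Theorem 1.3 completes the proof. □

Newton's method does with $n$ variables because each of its components has access to the whole system. If the equations are distributed, a different restriction is natural. Each processor may do whatever it likes with its own equation, but it learns about the others only through the variables. We call a method *equationwise* if, for $F(x)=Ax-b$,

$$
(G_F)_l(z)=\Psi_l\big(z,a_{i(l)},b_{i(l)}\big),\qquad l=1,\dots,N, \tag{12}
$$

where $a_i$ is the $i$-th row of $A$, the indices $i(l)$ are fixed, and each $\Psi_l$ is real analytic on an open subset of $\mathbb R^{N+n+1}$. Evaluations are now not counted. The next theorem shows that in this setting quadratically many unknowns, as in (3), are necessary. The exchange of rows in its proof is the usual device of the theory of message spaces [15].

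**Theorem 3.4** *An equationwise method which solves $\mathcal P(\varepsilon)$ asynchronously has*

$$
N\ge\frac{n^2}8-\frac{C\,n^{3/2}\ln n}\varepsilon
$$

*variables. There is such a method with $N=2n^2+2n$.*

**Proof:** For the second assertion take

$$
(x,X,Y,c)\mapsto\big(Xc,\ X(2I-YX),\ A,\ b\big).
$$

At the fixed point $(A^{-1}b,A^{-1},A,b)$ its derivative is strictly block triangular, so Theorem 1.3 applies.

For the lower bound we may assume $4N+1\le n^2$. Let $L=\mathbb R^{n\times n}$, and let $\mathcal B$ and $\sigma$ be as in Lemma 3.2. For $\Delta\in\mathcal B$ define $v(\Delta)$ by (9), with $G'_{F_\Delta}(\zeta(F_\Delta))$ in place of $T(\Delta)$. Then $\theta(\Delta):=(\zeta(F_\Delta),v(\Delta))$ is a continuous map into $\mathbb R^{2N}$.

We need a large *connected* set on which $\theta$ is constant. Collapsing each connected component of each fiber of $\theta$ to a point gives a compact metrizable space, on which $\theta$ induces a map with zero-dimensional fibers. This is the monotone-light factorization [22, Chapter VIII]. A closed map with zero-dimensional fibers does not lower dimension [9, Theorem VI 7], so the space has dimension at most $2N$. It therefore embeds in $\mathbb R^{4N+1}$ [9, Theorem V 2]. Applying Lemma 3.2 to the resulting map $\mathcal B\to\mathbb R^{4N+1}$, we get a compact connected set $\mathcal F$ on which $\theta$ has a constant value $(z^0,\bar v)$, with

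$$
\mathbb E\operatorname{dist}(g,\mathcal F/\sigma)^2\le4N+1+3n. \tag{13}
$$

Let $S_i$ be the set of the $i$-th rows of the matrices in $I+\mathcal F$. It is compact and connected, and lies within distance $\varepsilon$ of the $i$-th unit vector. Let $\Pi$ be the connected set of all matrices whose $i$-th row belongs to $S_i$ for every $i$.

We claim that every $A\in\Pi$ is regular. By (12), each component of the relations

$$
G_F(z^0)=z^0,\qquad|G_F'(z^0)|\,\bar v=\bar v-\mathbf 1
$$

involves only one row of $A$. So they hold for all $F(x)=Ax$ with $A\in\Pi$, and $I-G_F'(z^0)$ is invertible for these $F$.

Let $\mathcal M$ be the set of all $(z,A,b)$ for which $G_F(z)=z$ and $I-G_F'(z)$ is invertible. It is a real analytic manifold with local coordinates $(A,b)$. The graph of $\zeta$ is a connected subset of $\mathcal M$ with nonempty interior, and the analytic function $APz-b$ vanishes on it. Hence this function vanishes on the whole component of $\mathcal M$ containing the graph. The connected set $\{z^0\}\times\Pi\times\{0\}$ meets the graph and so lies in that component. For $A\in\Pi$ the system $Ax=b$ is therefore solvable for all small $b$, which proves the claim.

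Next we show that the sets $S_i$ are thin. Fix a matrix in $\Pi$ with rows $a_i^0$, and put $t=\sqrt{2\ln5n}$. Suppose that distinct indices $i_1,\dots,i_k$ have been chosen, $0\le k<n$. Let $V_k$ be the common kernel of $a^0_{i_1},\dots,a^0_{i_k}$, which has dimension $n-k$. Let $w_i$ be the width of the orthogonal projection of $S_i$ onto $V_k$. We claim that $w_i<4t$ for some index $i$ not yet chosen, which then becomes $i_{k+1}$.

Let $x$ be standard Gaussian in $V_k$. The function $h_i(x):=\max_{a\in S_i}(a-a_i^0)x$ has Lipschitz constant at most $2$ and mean $w_i$. Also $\|a_i^0\|\le2$. By Gaussian concentration, with probability at least $1-4ne^{-t^2/2}>0$ we have

$$
h_i(x)\ge w_i-2t,\qquad h_i(-x)\ge w_i-2t,\qquad|a_i^0x|\le2t\qquad\forall i.
$$

Fix such an $x\neq0$. If $w_i\ge4t$, then $\min_{a\in S_i}ax\le0\le\max_{a\in S_i}ax$, and the connected set $S_i$ contains a row $a$ with $ax=0$. If this held for all remaining indices, these rows together with $a^0_{i_1},\dots,a^0_{i_k}$ would form a singular matrix in $\Pi$. So the claim is true.

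Finally, project row $i_{k+1}$ of $g$ and of the matrices in $\mathcal F/\sigma$ onto $V_k$, for each $k$, and apply (5) to each row separately. This gives

$$
\mathbb E\operatorname{dist}(g,\mathcal F/\sigma)^2\ge\sum_{k=0}^{n-1}\Big(n-k-\frac{8t}\sigma\Big)\ge\frac{n^2}2-\frac{Cn^{3/2}\ln n}\varepsilon .
$$

Comparison with (13) completes the proof. □

**Remark:** In (4) the functionals depend on $z$ only. One may also allow each component a finite sequence of private evaluations, whose functionals depend in a $C^1$ way on $z$ and on its earlier private values. An example is a component which performs several Richardson steps on its own. Theorem 3.1 (i) remains true if every private value is counted both as an evaluation and as a variable.

To see this, define $L$ by all the functionals used at $z^0$ for $F_0$. Then $T$ and $H$ are polynomials in $\Delta\in L$, so (7), (8) and (∗) are unchanged. By the chain rule, each row of $T$ has the form

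$$
\alpha_0(\Delta)+\sum_k\mu_k\alpha_k(\Delta),\qquad\text{where}\quad\mu_k=\gamma_k+\sum_{k'>k}\mu_{k'}\beta_{k'k}(\Delta).
$$

Here $k$ runs over the private evaluations of that component, the $\alpha_k$ and $\beta_{k'k}$ are affine, and the $\gamma_k$ are constant. Prescribing all the $\mu_k$ therefore defines an affine subspace of $L$ on which $T$ is affine. It remains to apply Lemma 3.2 to $(v,\mu)$ instead of $v$, and to form $\mathcal K$ inside that subspace.

**Remark:** The theorems do not cover iterations which converge only sublinearly, or which are not differentiable at the fixed point, as happens with secant updates or tests on time stamps. They also use that every scalar variable has its own delay, as in [2], [5] and [18]. Methods which exchange whole vectors as indivisible messages, such as that of [14], belong to a different model. We do not know whether Theorem 3.4 remains true for symmetric matrices alone.
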